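# The proportionate open shop is strongly NP-hard and, unless FPT = W[1], has no FPTAS for some fixed numbers of machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proportionate shop, every job has the same processing time on all machines. On three machines, minimizing the makespan of a proportionate open shop is NP-hard only in the ordinary sense, and it admits a fully polynomial-time approximation scheme (FPTAS). We show that the general problem is harder. When the number $m$ of machines is part of the input, it is strongly NP-hard. Moreover, for every sufficiently large fixed $m\equiv15\pmod{18}$, it has neither a pseudo-polynomial algorithm nor an FPTAS, unless FPT = W[1]. Both results carry over to the proportionate mixed shop with one flow-shop job, even when that job is a largest one. Thus, under the same assumption, the three-machine FPTAS of Liu et al. [arXiv:1809.05745] does not extend to every fixed number of machines. The main tool is a reduction by which a proportionate open shop simulates one with missing operations.

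## 1 Introduction

We consider the proportionate open shop problem, written $O\mid prpt\mid C_{\max}$ in the notation of [4]. There are $m$ machines and $n$ jobs. The job $J_j$ must be processed for $q_j$ time units on every machine, without preemption and in any machine order. Two operations may not overlap if they share a job or a machine. The goal is to minimize the makespan. We write $Om\mid prpt\mid C_{\max}$ when $m$ is fixed.

In the proportionate *mixed* shop, some jobs are flow-shop jobs and must visit the machines in the order $M_1,\dots,M_m$. Exchanging the roles of jobs and machines in the proportionate open shop gives the open shop with identical jobs and machine-dependent processing times, studied by Dror [2].

For arbitrary processing times, Gonzalez and Sahni [3] solved the two-machine open shop and proved the three-machine problem NP-hard. Williamson et al. [12] showed that, when $m$ is part of the input, it is NP-complete to decide whether makespan 4 is attainable. Sevastianov and Woeginger [11] gave a polynomial-time approximation scheme (PTAS) for every fixed $m$. See [13] for a survey.

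Work on the proportionate case has concentrated on three machines. Liu and Bulfin [7] proved that $O3\mid prpt\mid C_{\max}$ is NP-hard. Koulamas and Kyparisis [6] and Ni and Chen [9] gave constant-factor approximations for the open and mixed shops. Liu et al. [8] gave an FPTAS for the three-machine mixed shop when a largest job is a flow-shop job. That case contains $O3\mid prpt\mid C_{\max}$, as we note in Section 6. Sevastyanov [10] solved $O3\mid prpt\mid C_{\max}$ in pseudo-polynomial time. For general $m$, he showed that the optimum equals the machine load whenever this load is at least $(2m-2)\max_jq_j$. To our knowledge, nothing beyond ordinary NP-hardness was known for the proportionate open shop, for either fixed or variable $m$.

In this paper we prove two hardness results.

- $O\mid prpt\mid C_{\max}$ is strongly NP-hard (Theorem 4.1).
- There is a constant $m_0$ such that, for every fixed $m\ge m_0$ with $m\equiv15\pmod{18}$, the problem $Om\mid prpt\mid C_{\max}$ has no pseudo-polynomial algorithm and no FPTAS, unless FPT = W[1] (Theorem 5.6).

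The first difficulty is symmetry. An instance is only a list of numbers, and every machine sees the same list, so a gadget cannot be placed on a chosen machine. We use a counting argument to force many machines to process different prescribed sets of jobs in the same time slot. The second difficulty arises for fixed $m$: a constant number of machines must create arbitrarily many gaps of prescribed lengths. We do this with a rigid schedule whose jobs shrink geometrically towards time zero.

Section 2 introduces shops with missing operations, and Section 3 reduces them to the proportionate open shop. Sections 4 and 5 prove the two theorems. Section 6 treats mixed shops and identical jobs, and Section 7 lists the cases left open.

## 2 Preliminaries

The *length* of a job is its processing time on one machine. In a schedule, $S(u)$ and $C(u)$ denote the start and finish times of an operation $u$.

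We use two standard facts. First, fix the order of the operations on every machine and within every job, and start each operation as early as possible. The makespan is then the length of a longest chain in these orders, and all start times are integers if the lengths are. Second, by König's theorem, the edges of a bipartite graph of maximum degree $k$ can be partitioned into $k$ matchings.

A *restricted instance* has $r$ machines and $n$ jobs of positive integer lengths $q_j$. Machine $i$ processes only the jobs of a given set $\mathcal N_i$, and has a positive integer deadline $D_i$. The instance is *feasible* if some open-shop schedule meets all deadlines. A job that uses only one machine is *private*.

**Lemma 2.1.** *A restricted instance on $r$ machines can be transformed in polynomial time into an equivalent one on $4r$ machines with the common deadline $D=4\max_iD_i$.*

*Proof.* Replace machine $i$ by four machines that share a new job $R_i$ of length $D_i$. Each of the first two also gets a private job of length $D-D_i$. Each of the other two also gets a private job of length $D-2D_i$, and the jobs of $\mathcal N_i$.

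In a feasible schedule, the first two machines process $R_i$ in $[0,D_i]$ and $[D-D_i,D]$. The private jobs then force the other two to process it in $[D_i,2D_i]$ and $[D-2D_i,D-D_i]$. The machine using $[D_i,2D_i]$ runs its private job in $[2D_i,D]$, so it finishes $\mathcal N_i$ by time $D_i$. These machines give a feasible schedule for the original instance.

Conversely, use these positions for the new jobs. Run the original schedule on the third machines, and its reflection about time $D/2$ on the fourth machines. ∎

A *signature* is an assignment of positive integer weights $w_j$ to the jobs such that, for every $i$, the only job set of total weight $w(\mathcal N_i)$ is $\mathcal N_i$.

**Lemma 2.2.** *A signature with weights polynomial in $n$ can be computed in polynomial time if (a) every $|\mathcal N_i|\le5$, or (b) $r$ is fixed.*

*Proof.* For (a), take $w_j=\sum_{e=0}^5j^e(n^6+1)^e$. The digits of a set's weight in base $n^6+1$ give its cardinality and the first five power sums of its indices. By Newton's identities, these determine a set of size at most five.

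For (b), take $w_j=1+\sum_{i:\,J_j\in\mathcal N_i}(n+1)^i$. A set of weight $w(\mathcal N_i)$ has $|\mathcal N_i|$ elements by digit $0$, and all of them belong to $\mathcal N_i$ by digit $i$. ∎

**Lemma 2.3.** *Suppose that $\nu\ge4m$ jobs have the same length $q$, and that each of $m$ machines has $\nu$ reserved non-overlapping intervals of length $q$. Then these jobs can be feasibly scheduled in the reserved intervals.*

*Proof.* Treat the machines one at a time. An interval of length $q$ overlaps at most two reserved intervals of any machine. So each interval of the current machine is forbidden for at most $2(m-1)$ jobs, and each job is forbidden from at most $2(m-1)$ intervals. The bipartite graph of allowed pairs has minimum degree at least $\nu/2$, and has a perfect matching by Hall's theorem. ∎

## 3 Simulating missing operations

In this section we are given a restricted instance with $r\ge6$ machines, a common deadline $D$ and a signature $w$. We may assume that every job has an operation and that no machine load exceeds $D$. As in the reductions of [3, 8], we use jobs with no slack to cut the remaining time into pieces.

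### 3.1 The construction

First multiply all lengths by $r+1$, replace $D$ by $(r+1)D+r$, and add a job $J_0$ of length 1 to every $\mathcal N_i$. The new instance is equivalent to the old one. Indeed, $J_0$ can be appended to a feasible old schedule, and deleting it from a feasible new schedule gives an old makespan less than $D+1$.

Give $J_0$ the weight $1+\sum_{j\ge1}w_j$. The weights remain a signature, and now

$$w(\mathcal N_i)>\tfrac12\sum_jw_j\quad\text{for every }i.\tag{1}$$

From here on, $n$, $q_j$ and $D$ refer to the modified instance. Put

$$m=18r-3,\quad x=9r-3,\quad y=3r,\quad h=x+1,\quad d=x+y+1=12r-2,$$

$$\Lambda=1+r\sum_jw_j,\qquad K=4m+nr,\qquad V=2KD\Lambda .$$

Note that $m=2h+1$ and $4m=6d$. The proportionate open shop has $m$ machines, target makespan $m$, and the following jobs.

1. For each $J_j$, a *data job* of length $((Kq_j-1)\Lambda+w_j)/V$.
2. For each $i=1,\dots,r$, a *key* of length $(KD\Lambda-w(\mathcal N_i))/V$.
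3. $KD$ *padding jobs* of length $\Lambda/V$.
4. $n_Y=yV+1$ *$Y$-jobs* of length $y/n_Y$.
5. $n_X=\xi Vn_Y+1$ *$X$-jobs* of length $\xi/n_X$, where $\xi=x+1-\sigma$ and $\sigma$ is the total length of the jobs in items 1–3.
6. $m-d$ *long jobs* of length 1.

We call the jobs in items 1–3 the *core*, and those in items 1–5 *short*. Key $i$ and the data jobs of $\mathcal N_i$ together have length at most 1. The padding jobs have total length $1/2$. Hence $\sigma\le r+1/2$, and $\xi V$ is a positive integer. The short jobs have total length $d$, so the machine load is $m$.

**Lemma 3.1.** *A set of short jobs with integer total length contains all or none of the $X$-jobs, and all or none of the $Y$-jobs. Its length is $ax+by$ or $ax+by+1$, where $a,b\in\{0,1\}$ indicate which of these two classes it contains. If $a=b=0$ and the set is nonempty, then it consists of one key $i$, the data jobs of $\mathcal N_i$, and padding jobs.*

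*Proof.* Consider first a subset of the core with integer length. Multiply its length by $V$ and reduce modulo $\Lambda$. This shows that the weight of its data jobs is congruent to the sum of $w(\mathcal N_i)$ over its keys. Both numbers lie in $[0,\Lambda)$, so they are equal.

By (1), there is at most one key. If there is none, the subset contains only padding jobs and must be empty. If it contains key $i$, then its data jobs are those of $\mathcal N_i$. Its length is then at most $3/2$, and so equals 1.

Now consider a general set, with $u$ $X$-jobs and $v$ $Y$-jobs. Multiplying its length by $Vn_Y$ shows that $n_X$ divides $u(n_X-1)$, so $u\in\{0,n_X\}$. Multiplying by $V$ then gives $v\in\{0,n_Y\}$. If $u=0$, the core jobs in the set have integer total length. If $u=n_X$, the core jobs outside the set do. That length is 0 or 1 in either case, which proves the lemma. ∎

### 3.2 Structure of schedules of makespan $m$

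A *slot* is an interval $[k,k+1]$ with $k$ an integer.

**Lemma 3.2.** *If the proportionate open shop has a schedule of makespan $m$, then the restricted instance is feasible.*

*Proof.* No machine is idle. Every long job is processed throughout $[0,m]$, so its operations occupy slots. A *run* is a maximal interval in which one machine processes short jobs. Runs have integer endpoints, so Lemma 3.1 describes their contents. A run with no $X$-jobs and no $Y$-jobs has length 1, and we call it a *unit run*.

Every slot is covered by exactly $d$ runs. Thus, at each integer time in $(0,m)$, as many runs end as begin. We can therefore partition the runs into $d$ *lanes*, each of which tiles $[0,m]$.

Suppose that a lane has $a$ runs containing the $X$-jobs and $b$ runs containing the $Y$-jobs. Then $ax+by\le m$. This gives $3a+b\le6$, with equality only for $(a,b)=(2,0)$ or $(1,3)$. The sum of $3a+b$ over all lanes is $4m=6d$, so equality holds in every lane. The sum of $b$ is $m$. Hence $m/3$ lanes have type $(1,3)$, and the other $6r-1$ have type $(2,0)$.

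A lane of type $(2,0)$ consists of unit runs and two runs of length at most $h$. Since $m=2h+1$, it has a unit run in one of the slots $[0,1]$, $[h,h+1]$ and $[m-1,m]$. So one of these slots contains at least $2r$ unit runs.

Every unit run contains a key, and every key is longer than $1/3$. Hence each of the $r$ keys occurs in exactly two of these runs. For each $i$, select the run in which key $i$ is processed later.

Measure time from the beginning of the slot, in units of $1/V$. In the selected run, at most $2w(\mathcal N_i)<2\Lambda$ time remains after the key, which is too little for a data job. So all data jobs of $\mathcal N_i$ precede the key, and finish before time $(KD+1)\Lambda$.

The $r$ selected runs define machine orders and job orders for the restricted instance. A chain in these orders has at most $nr$ operations and satisfies $\sum(Kq_j-1)<KD+1$. Since $K>nr$, it follows that $\sum q_j\le D$. Thus the earliest-start schedule is feasible. ∎

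### 3.3 Constructing a schedule of makespan $m$

**Lemma 3.3.** *If the restricted instance is feasible, then the proportionate open shop has a schedule of makespan $m$.*

*Proof.* Reserve the following pieces for the short jobs.

| Group | Number of machines | $X$-piece | $Y$-piece | Unit piece |
|---|---|---|---|---|
| left | $4r-1$ | $[0,h]$ | $[m-y,m]$ | none |
| left | $2r$ | $[2,h+2]$ | $[m-y,m]$ | none |
| middle | $2r$ | $[y,y+x]$ | $[y+x,m-y]$ | $[0,1]$ |
| middle | $2r$ | $[y,y+x]$ | $[y+x,m-y]$ | $[1,2]$ |
| middle | $2r-1$ | $[y,y+x]$ | $[y+x,m-y]$ | $[m-1,m]$ |
| right | $2r$ | $[h+1,m]$ | $[0,y]$ | none |
| right | $2r-1$ | $[h,m-1]$ | $[0,y]$ | none |
| right | $2r$ | $[h+2,m]$ | $[0,y]$ | $[h,h+1]$ |

The pieces of each machine do not overlap and have total length $d$. Together, the pieces form $d$ tilings of $[0,m]$:

- $2r$ tilings with cut points $h,\ h+1$;
- $2r$ tilings with cut points $1,\ 2,\ h+2$;
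- $2r-1$ tilings with cut points $h,\ m-1$;
- $6r-1$ tilings with cut points $y,\ y+x,\ m-y$.

The unreserved machine–slot pairs therefore form an $(m-d)$-regular bipartite graph. Partition it into perfect matchings and give one to each long job.

The padding jobs, the $X$-jobs and the $Y$-jobs each form a class of at least $4m$ identical jobs. By Lemma 2.3, it suffices to reserve intervals for them, and to avoid conflicts only for the keys and data jobs. Fill each $Y$-piece with the $Y$-jobs.

*Unit pieces.* Take a feasible schedule of the restricted instance with integer start times $s_{ij}$. Again measure time within a slot in units of $1/V$. In *pattern $i$*, the data job of $J_j\in\mathcal N_i$ starts at $K\Lambda s_{ij}$ plus the weight of the jobs preceding $J_j$ on machine $i$. Key $i$ ends at the end of the slot. The remaining spaces have lengths divisible by $\Lambda$, and we fill them with at most $KD$ padding jobs.

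The data job lies within $[K\Lambda s_{ij},K\Lambda(s_{ij}+q_j)]$, in the first half of the slot. The key lies in the second half. Hence the $r$ patterns and their $r$ reflections have no conflicts among keys and data jobs. No slot has more than $2r$ unit pieces, so we can give the pieces of each slot distinct members of this list.

*$X$-pieces.* Each of these must contain all $X$-jobs and the core jobs not used in the machine's unit piece. Their total length is exactly the length of the piece.

Let $\mu<1/V$ be the length of an $X$-job. Give each key and each data job a *cell* that exceeds the job's length by $\mu$, and concatenate the cells in a fixed order. Each cell has length at most $0.6$, and the whole row has length at most $r+1$.

On the left machines and then the middle machines, start this row at the times $3+0.6u$, for $u=0,\dots,12r-3$. On the right machines, start it at the times $h+3+0.6u$, for $u=0,\dots,6r-2$. For $r\ge6$ we have

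$$8.2r+2.2\le h,\qquad 3+0.6(6r-1)\ge y+1,\qquad h+4.6r+2.8\le m-1.$$

Thus every row lies in its $X$-piece, begins at least one time unit after that piece begins, and avoids the four slots used by unit pieces. The cells of one job on different machines do not overlap.

Begin each $X$-piece with the unused padding jobs and continue with $X$-jobs. Whenever the start of the cell of a required key or data job has been reached, insert that job. It then lies within its cell. The $X$-jobs cannot run out before a required cell is reached, since the contents of the piece would then be shorter than the piece. This completes the schedule. ∎

Multiplying all lengths by $Vn_Xn_Y$ makes them integers, and we obtain the following.

**Theorem 3.4.** *Given a restricted instance with $r\ge6$ machines, $n$ jobs, a common deadline $D$ and a signature $w$, one can construct a proportionate open shop on $18r-3$ machines and an integer $T$ such that $C^*_{\max}\le T$ if and only if the restricted instance is feasible. The running time, the number of jobs, their integer lengths and $T$ are all bounded by a polynomial in $n$, $r$, $D$ and $\sum_jw_j$.*

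## 4 Strong NP-hardness for $O\mid prpt\mid C_{\max}$

In Monotone Not-All-Equal 3-SAT, every clause consists of three distinct unnegated variables. The question is whether some assignment gives every clause both a true and a false variable. Darmann and Döcker [1] proved that this is NP-complete even when every variable occurs in exactly four clauses. We encode a truth value by the order of two operations that each take half of the available time, a device taken from Williamson et al. [12].

**Theorem 4.1.** *When the number of machines is part of the input, $O\mid prpt\mid C_{\max}$ is strongly NP-hard. In particular, it has no FPTAS unless P = NP.*

*Proof.* We build a restricted instance with common deadline 8. Introduce two auxiliary variables for each clause. For every variable $v$, original or auxiliary, create two machines $M_v$ and $\bar M_v$ that share a job of length 4. For every clause, create a job of length 1 on seven machines: the machines $M_v$ of its three variables, and all four machines of its two auxiliary variables.

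In a feasible schedule, the job of $v$ occupies $[0,4]$ on one of its machines and $[4,8]$ on the other. Call $v$ true if it occupies $[4,8]$ on $M_v$. The job of a clause with $k$ true variables then has $2+k$ operations in $[0,4]$ and $5-k$ operations in $[4,8]$. Both numbers are at most 4, so $k\in\{1,2\}$.

Conversely, a not-all-equal assignment determines the half in which each unit operation is to be processed. In each half, the bipartite graph of clause jobs and machines has maximum degree at most 4. König's theorem schedules these operations in four slots.

Every machine has at most five jobs. Lemma 2.2(a) and Theorem 3.4 therefore give an equivalent proportionate open shop whose size and processing times are polynomially bounded. ∎

## 5 Hardness for a fixed number of machines

In Unary Bin Packing, item sizes and a capacity $W$ are positive integers given in unary, and we ask whether the items fit into $\kappa$ bins. Jansen et al. [5] proved that this problem is W[1]-hard with parameter $\kappa$. By adding unit items, we may assume that the total size is exactly $\kappa W$.

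We construct an equivalent restricted instance on a constant number of machines. It is defined through an intended schedule, the *template*, in which each machine processes a sequence of blocks that shrink towards time zero. The main task is to prevent a small block from moving into the next larger one. We achieve this by giving its last job additional operations, which keep that job busy at the only times to which it could move.

### 5.1 The template

Let $t=4000$. For $i=1,\dots,13$, let $k_i=1000+40i$ and $\zeta_i=1.5i-3$. Set $h_1=10$, $h_{k_i}=k_i+30$, and $h_k=30$ for all other $k<t$.

Let $z$ be a large integer, and let $\theta=z^2/(z^2+1)$. Let $Q$ be the least integer with $\theta^Q\le1/z$. For all integers $j$, put

$$\varepsilon=\theta^Q,\qquad a_j=\theta^j,\qquad\lambda_j=\varepsilon a_j=a_{j+Q}.$$

In the estimates below, $O(\cdot)$ and $o(\cdot)$ refer to $z\to\infty$, uniformly in all indices and in the bin packing instance. We fix $z$ to be an absolute constant large enough for these estimates.

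For $\rho>1$, let $\langle\rho\rangle$ be the least integer $e$ with $\theta^{-e}\ge\rho$. Then $\theta^{-\langle\rho\rangle}=\rho(1+o(\varepsilon))$. Define

$$d_1=0,\qquad d_{k+1}=d_k+\langle1+h_k\varepsilon/k\rangle,\qquad\gamma=\langle t/2\rangle,\qquad g=\gamma+d_t,$$

$$e_i=\langle k_i/(1+\zeta_i\varepsilon)\rangle+d_{k_i},\qquad P=Q+g,\qquad P'=Q+d_2,\qquad N=\kappa P.$$

We have $\theta^{-d_t}=1+o(1)$, $\theta^{-e_i}=k_i+o(1)$ and $\theta^{-g}=t/2+o(1)$. Consequently,

$$0=d_1<\dots<d_t<e_1<\dots<e_{13}<g<Q.\tag{2}$$

**Main operations.** For every integer $j\le N$, including negative $j$, there are two jobs of *index* $j$.

- $A_j$ has length $a_j$. Its main operations $A_j^1,\dots,A_j^t$ run consecutively from time $\alpha_j$.
- $B_j$ has length $b_j$. Its main operations $B_j^1,B_j^2,B_j^3$ run consecutively from time $\beta_j$.

The superscript is the *rank* of the operation. Set $\alpha_j=\beta_j=0$ for all $j>N-Q$, and define the other values downwards by

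$$\alpha_j=\beta_{j+Q}+3b_{j+Q},\qquad\beta_j=\beta_{j+Q}+2b_{j+Q}\qquad(j\le N-Q),\tag{3}$$

$$\beta_j+2b_j=\alpha_{j+\gamma}+ta_{j+\gamma}\qquad(j\le N).\tag{4}$$

Equation (4) gives $b_j=a_j-\beta_j/2+\alpha_{j+\gamma}/2+o(\lambda_j)$. Since $\lambda_{j+\gamma}\le2\lambda_j/t$, downward induction yields

$$0\le\alpha_j\le3.1\lambda_j,\quad0\le\beta_j\le2.1\lambda_j,\quad|b_j-a_j|\le1.1\lambda_j,\quad|\beta_j+b_j-a_j|\le1.1\lambda_j.\tag{5}$$

**Blocks.** Partition the main operations into the blocks

$$E_s=(A_s^1,A_{s-d_2}^2,\dots,A_{s-d_t}^t,B_{s-g}^3),\qquad F_s=(B_s^1,B_{s-d_2}^2),$$

omitting operations of index greater than $N$. The operation of rank 1 is the *head* of its block, and the last operation is the *tail*. There are $r_0=P+P'$ machines. The block $E_s$ belongs to machine $s\bmod P$ of a first group, and $F_s$ to machine $s\bmod P'$ of a second group.

By (4), the tail of $E_s$ starts exactly when its operation of rank $t$ ends. By (3), for $s\le N-Q$, the head of $E_s$ starts exactly when the tail $B_{s+Q}^3$ of $E_{s+P}$ ends. Likewise, the head of $F_s$ starts exactly when the tail $B_{s+Q}^2$ of $F_{s+P'}$ ends.

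The space between the operations of ranks $k$ and $k+1$ of a block is its *gap $k$*. In $E_s$, its length is

$$\alpha_{s-d_{k+1}}-\alpha_{s-d_k}+k(a_{s-d_{k+1}}-a_{s-d_k}),$$

and the last term is $(h_k+o(1))\lambda_s$. In $F_s$, the gap has length $(\beta_{s-d_2}+b_{s-d_2})-(\beta_s+b_s)$. By (5), in both cases

$$(h_k-4)\lambda_s\le\text{length of gap }k\le(h_k+4)\lambda_s.\tag{6}$$

Thus the main operations of each machine do not overlap, and their indices strictly decrease over time.

**Fillers.** Gap $k_i$ of $E_{s+e_i}$ is filled by a *blocker*, followed by a private job that takes the remaining space. If $0\le s\le N-Q$, the blocker is an additional operation of $B_{s+Q}$. Otherwise it is a private job of length $\lambda_s$. Every other gap is filled by one private job. All these operations are the *fillers* of their blocks.

In $E_s$, the blocker of gap $k_i$ has length $(k_i+o(1))\lambda_s$. So every filler outside gap 1 has length at least $25\lambda_s$.

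Gap $k_i$ of $E_{s+e_i}$ follows $A_j^{k_i}$, where $j=s+e_i-d_{k_i}$. By the choice of $e_i$, we have $k_ia_j=a_s+(\zeta_i+o(1))\lambda_s$. The gap ends by time $k_ia_j+(k_i+38)\lambda_{s+e_i}$. Therefore

$$[\,k_ia_j,\ \text{end of this gap}\,]\subseteq I_{s,i}:=[\,a_s+(\zeta_i-0.1)\lambda_s,\ a_s+(\zeta_i+1.1)\lambda_s\,].\tag{7}$$

The thirteen intervals $I_{s,i}$ are disjoint, and they lie after the main operations of $B_{s+Q}$. By (2), the operations of each job are on distinct machines. Hence the template is a valid schedule.

**The instance.** The deadline of a machine is the template start time of its first main operation of negative index. We keep exactly the operations that precede the deadlines. These are all operations of $A_j$ and $B_j$ for $0\le j\le N$, together with some private jobs.

The *item machine* is the one that carries $E_0,E_P,\dots,E_N$. Since $\alpha_N=0$, it has no idle time before its deadline. Let $\omega=\varepsilon\lambda_N/\kappa$. Shorten the filler of gap 1 by $\omega$ in each of the $\kappa$ blocks $E_0,E_P,\dots,E_{N-P}$. Add the items as private jobs of the item machine, with their sizes multiplied by $\omega/W$.

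The load of the item machine again equals its deadline. The filler of gap 1 in any $E_s$ or $F_s$ still has length at least $5\lambda_s$.

### 5.2 Structure of feasible schedules

Take any feasible schedule of the instance. Delete the items, and restore the discarded operations at their template times, after the deadlines. Call the resulting schedule $\pi$. The words *precede* and *follow* will refer to operations on the same machine.

Write $\bar S(u)$ and $\bar C(u)$ for template times, and let $\Delta(u)=\bar S(u)-S(u)$.

**Lemma 5.1.** *Let $u$ be a main operation such that everything following $u$ in the template also follows it in $\pi$. Then the operations that precede $u$ in the template but follow it in $\pi$ have total length at most $\Delta(u)+\varepsilon\lambda_N$.*

*Proof.* If $u$ has negative index, there are no such operations. Otherwise, let $D$ be the deadline of its machine. The operations following $u$ in the template use at least $D-\bar C(u)-\kappa\omega$ of the interval $[C(u),D]$. At most $\Delta(u)+\kappa\omega$ remains. ∎

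For $0\le n\le N+1$, let $H(n)$ be the following assertion about $\pi$.

1. Each job of index less than $n$ runs its main operations in order of rank, and each of them has $\Delta\ge0$.
2. On each machine, the main operations of index less than $n$ are in template order.
3. Each tail of index less than $n$ is followed by everything that follows it in the template.

The assertion $H(0)$ holds by construction.

**Lemma 5.2.** *Assume $H(n)$, and let $u$ be a main operation of index $j<n$. Then $\Delta(u)\le3.1\lambda_j$. If $j>N-Q$, then $\Delta(u)=0$. If $j+Q<n$, then $\Delta(u)\le\Delta(B_{j+Q}^1)=o(\lambda_j)$.*

*Proof.* The main operations of a job are consecutive in the template and are in order of rank in $\pi$. Hence $\Delta$ is nonincreasing with rank. For the operation of rank 1, $\Delta$ is at most its template start time $\alpha_j$ or $\beta_j$. This proves the first two claims.

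If $j+Q<n$, this operation follows $B_{j+Q}^3$ or $B_{j+Q}^2$ in $\pi$, and it does so without a gap in the template. Its value of $\Delta$ is therefore at most $\Delta(B_{j+Q}^1)\le3.1\varepsilon\lambda_j$. ∎

**Lemma 5.3.** *Let $0\le s\le N-Q$, and assume $H(s+Q)$. Then no main operation of $B_{s+Q}$ is processed within*

$$Z_s=[\,a_s-2\lambda_s,\ a_s+18\lambda_s\,].$$

*Proof.* Fix $i$, and put $s'=s+e_i$. By (2), all main operations of $E_{s'}$ have index less than $s+Q$, and its tail has index $s'-g<s$. Lemma 5.2 gives $\Delta=o(\lambda_{s'})$ for this tail. By Lemma 5.1, all thirteen blockers of $E_{s'}$ precede the tail. They also follow the head, which starts by time $3.1\lambda_{s'}$. So each lies between two consecutive main operations of the block.

By (6) and Lemma 5.2, the space in $\pi$ between ranks $k$ and $k+1$ is at most $(h_k+8)\lambda_{s'}$. The space just before the tail is at most $4\lambda_{s'}$.

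The blocker of gap $k_l$ is longer than $(k_l-1)\lambda_{s'}$. It can therefore lie only in the space after a rank $k_{l'}$ with $l'\ge l$. No such space holds two blockers, because $2(k_1-1)>k_{13}+38$. Hence every blocker lies between the same two main operations as in the template.

In particular, the $i$th blocker of $B_{s+Q}$ follows the operation $A_j^{k_i}$ of (7), which ends no earlier than $k_ia_j$. It precedes the next main operation, which starts no later than in the template. So it lies within $I_{s,i}$. Its length exceeds $0.9\lambda_s$, and hence it covers

$$[\,a_s+(\zeta_i+0.2)\lambda_s,\ a_s+(\zeta_i+0.8)\lambda_s\,].$$

Removing these thirteen intervals from $Z_s$ leaves pieces of length at most $0.9\lambda_s$. None can hold another operation of $B_{s+Q}$. ∎

**Lemma 5.4.** *In $\pi$, every main operation is processed at its template time. For $0\le s\le N-Q$, the filler of gap 1 of $E_s$ lies in that gap.*

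*Proof.* We first show that $H(n)$ implies $H(n+1)$ for $0\le n\le N$. Let $u$ be a main operation of index $n$, and let $u^+$ be the next main operation on its machine in the template. We claim that $u$ precedes $u^+$ in $\pi$.

*Case 1: $u$ is not a tail.* The later main operations of its block have index less than $n$, and each has $\Delta=O(\lambda_n)$ by Lemma 5.2. The length of $u$ is $(1+o(1))a_n$, whereas $\lambda_n=o(a_n)$. So $u$ precedes the tail, by Lemma 5.1. The spaces between consecutive main operations from $u^+$ to the tail have length $O(\lambda_n)$ and cannot hold $u$. Thus $u$ precedes $u^+$.

*Case 2: $u$ is a tail.* Then $u^+$ is the head of $E_s$ or $F_s$, where $s=n-Q$. If $s<0$, the deadline gives both the claim and part 3 of $H(n+1)$ for $u$. Assume $s\ge0$, and let $v$ be the operation of rank 2 in the block of $u^+$. Its index is $s-d_2$, so $\Delta(v)=o(\lambda_s)$ by Lemma 5.2.

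The head $u^+$ precedes $v$. By (5) and (6), at most $18\lambda_s$ further time is available before $v$. Consequently, everything following $v$ in the template follows it in $\pi$:

- the main operations do so by part 2 of $H(n)$;
- the operations beyond the tail of this block do so by part 3;
- the fillers of its gaps $k\ge2$ do so because they have length at least $25\lambda_s$.

Lemma 5.1 now applies to $v$. Both $u$, of length $(1+o(1))\lambda_s$, and the filler of gap 1, of length at least $5\lambda_s$, must precede $v$. The filler cannot precede $u^+$, which starts by time $3.1\lambda_s$. So it lies between $u^+$ and $v$.

By (5) and (6), we have $C(u^+)\ge a_s-2\lambda_s$ and $S(v)\le a_s+18\lambda_s$. Lemma 5.3 thus excludes $u$ from the space between $u^+$ and $v$. Hence $u$ precedes $u^+$. We have also shown that everything following $u$ in the template follows it in $\pi$.

The two cases prove parts 2 and 3 of $H(n+1)$. For part 1, consider $A_n$ or $B_n$, and let $q$ be its length. Its operation $u$ of rank $k$ satisfies

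$$C(u)\le\bar S(u^+)=kq+O(\lambda_n)<(k+1)q.$$

If an operation of higher rank ran before $u$, then $k+1$ operations of the job would finish before time $(k+1)q$, which is impossible. So the operations run in order of rank. For the last rank we have $\bar S(u^+)=\bar C(u)$, and therefore $\Delta(u)\ge0$. The same then holds for all lower ranks. This proves $H(n+1)$.

Finally, apply Lemma 5.2 with $n=N+1$. Downward induction on the index gives $\Delta=0$ for every main operation. The assertion about gap 1 now follows from Case 2. ∎

### 5.3 The reduction

**Lemma 5.5.** *The constructed instance is feasible if and only if the items fit into $\kappa$ bins. It has $O(\kappa W)$ jobs, and after scaling, its lengths and deadlines are integers of value at most $2^{O(\kappa)}W$.*

*Proof.* Given a packing, use the template and put one bin in each of the $\kappa$ spaces of length $\omega$.

Conversely, in a feasible schedule the item machine is never idle. By Lemma 5.4, each of the $\kappa$ modified gaps has its template length and contains its shortened filler. The remaining time $\omega$ must be filled by items, since all other operations on this machine are longer. This gives a packing.

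Since $z$ is a constant, $N=O(\kappa)$, and there are $O(N)$ jobs other than the items. Only powers $\theta^j$ with $-O(1)\le j\le N+O(1)$ occur, and (4) divides by 2 once for each index. Hence $\kappa W\,(2z^2(z^2+1))^{N+O(1)}$ is a common denominator. Before scaling, all lengths and deadlines are bounded by a constant. ∎

**Theorem 5.6.** *There is a constant $m_0$ such that, for every fixed $m\ge m_0$ with $m\equiv15\pmod{18}$, the problem $Om\mid prpt\mid C_{\max}$ has neither a pseudo-polynomial algorithm nor an FPTAS, unless FPT = W[1].*

*Proof.* Let $m_0=72r_0-3$, and write $m=18r-3$, so that $r\ge4r_0$. Apply Lemma 2.1 to the instance of Lemma 5.5, and add empty machines until there are $r$. Then apply Lemma 2.2(b) and Theorem 3.4.

We obtain a proportionate open shop on $m$ machines and an integer $T$ such that $C^*_{\max}\le T$ exactly when the items can be packed. The construction time, the number of jobs and all numbers are at most $(2^\kappa W)^c$, where $c$ depends only on $m$. A pseudo-polynomial algorithm would therefore solve Unary Bin Packing in time $2^{O(\kappa)}W^{O(1)}$, which implies FPT = W[1].

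An FPTAS has the same consequence. Since the optimum is an integer, running it with relative error $1/(T+1)$ decides whether $C^*_{\max}\le T$. ∎

## 6 Mixed shops and identical jobs

**Corollary 6.1.** *The proportionate mixed shop with exactly one flow-shop job is strongly NP-hard when $m$ is part of the input. For each fixed $m$ as in Theorem 5.6, it has no pseudo-polynomial algorithm and no FPTAS, unless FPT = W[1]. Both statements hold when the flow-shop job is required to be a largest job, and also when it is required to be shorter than some open-shop job.*

*Proof.* Choose any job of a proportionate open shop. In any schedule, we can rename the machines in the order in which this job visits them. Making it a flow-shop job therefore leaves the optimum unchanged. In the instances of Section 3, choose a long job for the first case and a key for the second. ∎

The same renaming shows that the three-machine FPTAS of [8], for the case where a largest job is a flow-shop job, applies to $O3\mid prpt\mid C_{\max}$.

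**Corollary 6.2.** *Minimizing the makespan of an open shop with identical jobs and machine-dependent processing times is strongly NP-hard. For every fixed number $n\ge m_0$ of jobs with $n\equiv15\pmod{18}$, it has no pseudo-polynomial algorithm and no FPTAS, unless FPT = W[1].*

*Proof.* Exchange jobs and machines in Theorems 4.1 and 5.6. This preserves the feasible schedules and their makespans. ∎

## 7 Concluding remarks

We have shown that the proportionate open shop is strongly NP-hard. We have also shown that, unless FPT = W[1], the pseudo-polynomial algorithm and the FPTAS known for three machines do not extend to all fixed numbers of machines. Under that assumption, the PTAS of [11] cannot be made fully polynomial for the values of $m$ in Theorem 5.6, even on proportionate instances.

The constant $m_0$ is very large, and we have not tried to optimize it. The congruence condition comes from the counting argument of Lemma 3.2. It cannot be removed simply by adding idle machines, because every machine of a proportionate shop must process every job. Our results leave the other fixed values $m\ge4$ open. In particular, it would be interesting to know whether $O4\mid prpt\mid C_{\max}$ admits an FPTAS.
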